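\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\la}{\lambda}
\newcommand{\gam}{\gamma}
\newcommand{\kap}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\tpsi}{\tilde\psi}
\newcommand{\one}{{\bf 1}}

\title{Timing the Inspections of an Insurer That Minimizes\\ Its Probability of Ruin via Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential Parisian ruin is ruin detected by a regulator who inspects at Poisson times. We ask whether the regulator should inspect in this way when the insurer knows the inspection rule and responds with per-loss reinsurance, priced by the mean-variance premium principle.

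For the diffusion approximation, as the inspection rate $\rho$ grows, Poisson inspection is optimal up to $o(\rho^{-1/2})$ among all history-dependent schedules of rate $\rho$ whose bursts are $o(\sqrt\rho)$. No other rescaled gap distribution has this property. Periodic inspection needs asymptotically $\pi$ times as many visits, although it beats Poisson inspection against a fixed treaty.

For the Cram\'er-Lundberg model without discounting, a finite inspection rate can reproduce continuous monitoring {\it exactly}. When claims have full support, we characterize the renewal schedules that do so and find their least rate within a factor of $3$. In that case, Poisson inspection misses by an exponentially small amount, whose exponent we identify, and periodic inspection misses by order $1/\rho$.

\medskip
{\bf Keywords.} Exponential Parisian ruin; inspection schedule; optimal reinsurance; Cram\'er-Lundberg risk model; diffusion approximation.

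\medskip
{\bf AMS 2020 Subject Classification.} 93E20, 91G05, 91A65, 60K05.

\medskip
{\bf JEL Codes.} C61, C73, G22, G28.
\end{abstract}

\section{Introduction}

Ruin theory usually assumes that insolvency is noticed at once, whereas in practice it is noticed when someone examines the books. Albrecher, Cheung, and Thonhauser \cite{ACT} therefore study a surplus that is observed only at renewal times. When those times are Poisson, observed ruin coincides with Parisian ruin under an exponential delay; see Landriault, Renaud, and Zhou \cite{LRZ} and Albrecher and Ivanovs \cite{AI}. Liang and Young \cite{LY} let the insurer minimize the discounted probability of this event by buying reinsurance. They solve the diffusion version explicitly and characterize the value function of the classical version as a viscosity solution. They interpret their exponential clock as the wait for a regulator's inspection, and they take its distribution as given.

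Should the regulator use that clock? Against an insurer with a fixed treaty, it should not. For a Brownian surplus with volatility $\sigma$, inspecting at a high rate $\rho$ in effect lowers the ruin barrier. The shift is $0.5826\,\sigma/\sqrt\rho$ for periodic inspection (Siegmund \cite{Sieg}; Broadie, Glasserman, and Kou \cite{BGK}) and $0.7071\,\sigma/\sqrt\rho$ for Poisson inspection (by Proposition 1 of \cite{AI}), so the periodic schedule is stricter. But the insurer of \cite{LY} can reinsure everything when a visit is near and retain everything when a visit is unlikely.

In this paper, the regulator commits to a schedule, and the insurer responds optimally. We show that this response reverses the ranking. In the diffusion approximation, let $e^{-\gam x}$ be the minimum discounted probability of ordinary ruin, and let $\sigma$ be the volatility without reinsurance. If the gaps between inspections are independent copies of $S/\rho$, with $\E S=1$, then for $x>0$ the minimum discounted probability of being found insolvent is
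\[
e^{-\gam x}\Big(1-\frac{\gam\sigma}{k\sqrt\rho}+o(\rho^{-1/2})\Big),\qquad
k=\sqrt{\frac2\pi}\;\inf_t\,\E\big[(S-t)^{-1/2}\,\big|\,S>t\big],
\]
provided $k>0$; if $k=0$, the correction is of larger order (Theorem \ref{thm:renewal}). We always have $k\le\sqrt2$, with equality only for exponential $S$. Moreover, the regulator cannot improve on $\sqrt2$ by correlating the gaps or by reacting to what it saw at earlier visits, as long as the conditional expected number of visits in every window of length $s$ is at most $\rho s+o(\sqrt\rho)$ (Theorem \ref{thm:minimax}). Thus, the exponential clock is an asymptotic solution of the regulator's max-min problem.

The classical risk model, which we treat without discounting, behaves differently. There, a schedule of finite rate can leave the insurer with exactly the same minimum probability of ruin as continuous monitoring. Under the expected-value premium principle, it suffices to draw the gaps uniformly from an explicit interval. When claims have full support, we give a necessary and sufficient condition for a renewal schedule to be exact in this sense (Theorem \ref{thm:exact}). Neither Poisson nor periodic inspection satisfies it, but a combination of the two does. Liang and Young expected the Parisian value function to approach that of ordinary ruin as $\rho\to\infty$. Without discounting, we prove that it does so exponentially fast, and under full support we find the exponent (Theorem \ref{thm:rates}).

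The main difficulty is that the insurer's state includes the history of the inspections, and the gaps need not have a hazard rate. We therefore avoid the Hamilton-Jacobi-Bellman (HJB) equation of the full problem and treat each excursion below zero as a gamble, which the insurer wins if it recovers before the next visit. In the diffusion model, a regulator who makes all small gambles unattractive must keep the mean gap short, and the resulting inequality is an equality only for exponential gaps. In the classical model, the insurer can buy away a small deficit in advance, so the regulator need only make the gamble worse than that purchase. We do not determine the optimal schedule at a fixed $\rho$ in the diffusion model, or at low rates in the classical model.

Two other lines of work are related. Dickson and Waters \cite{DW} and Dudziak and Schmidli \cite{DS} optimize reinsurance that is revised at given deterministic or renewal dates. In our model, the treaty can change between the dates, and the dates are chosen by an opponent. In economics, Varas, Marinovic, and Skrzypacz \cite{VMS} and Ball and Knoepfle \cite{BK} compare random and periodic inspection of an agent with hidden effort. The idea that constant-hazard inspection can be optimal for incentive reasons appears there, in models without a surplus or a ruin barrier. We also rely on the fact that a ruin-minimizing insurer leaves its largest claims uninsured, which Kaluszka \cite{Kal} shows for one-period models.

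Section \ref{sec:model} sets up the model. Section \ref{sec:diff} treats the diffusion approximation: we study the index $k$, bound the value function from below and from above, and deduce the optimality of Poisson inspection. Section \ref{sec:CL} treats the classical model: we find the critical recovery probability, prove a verification result and a converse, and deduce the main theorems. Appendix \ref{app} proves the facts about ordinary ruin that we need.

\section{Reinsurance and inspection framework}\label{sec:model}

The reinsurance market is that of \cite{LY}. Claims arrive at Poisson rate $\la$, and their sizes are independent copies of $Y>0$, with $\E(Y^2)<\infty$. A {\it retention function} is a Borel function $R$ with $0\le R(y)\le y$; inside expectations, we write $R$ for $R(Y)$. Given loadings $\theta,\eta\ge0$ and gross premium rate $c$, the net premium rate is
\[
c(R)=c-\la\,\E\,\Pi(Y-R),\qquad \Pi(v)=(1+\theta)v+\frac\eta2\,v^2 .
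\]
We assume that
\[
c>\la\E Y\qquad\text{and}\qquad \kap:=\la\,\E\,\Pi(Y)-c>0 .
\]
Thus, $c(R)$ ranges from $-\kap$ under full reinsurance to $c$ under full retention, and $\Pi'(v)>1$ for $v>0$.

In the {\it classical model}, the surplus $X$ moves at rate $c(R_t)$ and drops by $R_t(y)$ when a claim $y$ occurs at time $t$. In the {\it diffusion approximation},
\[
dX_t=\mu(R_t)\,dt+\sigma(R_t)\,dB_t,\qquad \mu(R)=c(R)-\la\E R,\qquad \sigma^2(R)=\la\E(R^2),
\]
with $B$ a standard Brownian motion. We write $\sigma=\sqrt{\la\E(Y^2)}$ for the largest volatility. By the {\it noise}, we mean the claims or $B$, according to the model.

An {\it inspection schedule} produces times $0=T_0<T_1<\cdots\to\infty$ as follows. At $T_n$, the regulator selects the survival function $H_n$ of a distribution on $(0,\infty)$, as a measurable function of $T_1,\dots,T_n$ and of the surplus path up to $T_n$. It then draws the gap $T_{n+1}-T_n$ from $H_n$ with a fresh random number. If $H_n=H$ for all $n$, we speak of a {\it renewal schedule}. The {\it age} at time $t\in[T_n,T_{n+1})$ is $a_t=t-T_n$.

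The insurer knows the rule and sees each inspection when it occurs, but it does not see the draws in advance. Accordingly, $\{\mF_t\}$ is the augmented filtration of the noise and the past inspections, and a {\it strategy} is a predictable process of retention functions. For a finite stopping time $\xi$, let $D_\xi$ be the time from $\xi$ to the first inspection strictly after $\xi$. We use the following property of this construction throughout.
\begin{itemize}
\item[(M)] Given $\mF_\xi$, on $\{T_n\le\xi<T_{n+1}\}$, the variable $D_\xi$ has survival function $H_n(a_\xi+\cdot)/H_n(a_\xi)$ and is independent of the noise after $\xi$. On $(\xi,\xi+D_\xi]$, any strategy agrees with one that depends only on $\mF_\xi$ and that noise.
\end{itemize}

Ruin occurs at
\[
K=\inf\{T_n:n\ge1,\ X_{T_n}<0\}.
\]
Given a discount rate $\beta\ge0$, the insurer minimizes $\E^x\big(e^{-\beta K}\one_{\{K<\infty\}}\big)$ over strategies. We denote the infimum by $\tpsi(x)$ in the diffusion approximation and by $\psi(x)$ in the classical model. The regulator wants this value to be large. For $H(t)=e^{-\rho t}$, the time $K$ is the time of exponential Parisian ruin.

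\begin{defin}\label{def:budget}
A schedule has {\rm budget} $(\rho,m)$ if, for every strategy, every finite stopping time $\xi$, and every $s>0$,
\[
\E\big[\#\{n:\xi<T_n\le\xi+s\}\,\big|\,\mF_\xi\big]\le\rho s+m .
\]
\end{defin}

\begin{remark}
The allowance $m$ limits bursts. Without such a limit, the regulator could inspect almost continuously for a long time and pay for it in the distant future. Poisson and periodic inspection at rate $\rho$ have budgets $(\rho,0)$ and $(\rho,1)$. Independent gaps distributed as $S/\rho$, with $\E S=1$, have budget $(\rho,\E(S^2))$ by Lorden's bound {\rm\cite{Lor}} on the renewal function.
\end{remark}

\section{Ruin under inspection: diffusion approximation}\label{sec:diff}

By Section 3 of \cite{LY}, there is a constant $\gam>0$, denoted there by $\tilde\gam_1$, such that
\begin{equation}\label{eq:gam}
\mu(R)+\frac\beta\gam\le\frac\gam2\,\sigma^2(R)\qquad\text{for all }R,
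\end{equation}
with equality for $\tilde R(y)=y\wedge\frac{\theta+\eta y}{\eta+\gam}$. Under $\tilde R$, the discounted probability that the surplus ever falls by $x$ equals $e^{-\gam x}$. This is the value under continuous monitoring.

\subsection{An index of the gap distribution}

Let $\tau_z$ be the first time that a standard Brownian motion reaches $z\ge0$. Let $S$ have survival function $H$ and be independent of $B$. Because $\tau_z$ is distributed as $z^2/B_1^2$,
\begin{equation}\label{eq:Q}
Q_zH(t):=\E H(t+\tau_z)=\P\big(S>t,\ |B_1|\sqrt{S-t}>z\big).
\end{equation}
The operators $Q_z$ preserve order and satisfy $Q_{z+z'}=Q_zQ_{z'}$. The function $Q_zH(t)$ is continuous in $z$ and, for $z>0$, in $t$. For $t\ge0$ with $H(t)>0$, define
\[
k_t=\sqrt{2/\pi}\;\E\big[(S-t)^{-1/2}\,\big|\,S>t\big]\in(0,\infty],\qquad k=k(H)=\inf_t k_t .
\]

\begin{lemma}\label{lem:k}
\begin{itemize}
\item[$(a)$] If $H(t)>0$, then $\big(H(t)-Q_zH(t)\big)/z\to k_tH(t)$ as $z\downarrow0$.
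\item[$(b)$] $k$ is finite, and $Q_zH\le e^{-kz}H$ for all $z\ge0$. If $k>0$, all moments of $S$ are finite.
\item[$(c)$] If $\E S=1$, then $k\le\sqrt2$, with equality if and only if $S$ is exponential.
\end{itemize}
\end{lemma}

\begin{proof}
As $z\downarrow0$, the ratio $\P(|B_1|\le zv)/z$ increases to $v\sqrt{2/\pi}$. So, (a) follows from \eqref{eq:Q} and monotone convergence.

Fix $t$ and a finite $k'\in[0,k]$, and put $h(z)=Q_zH(t)$. By the semigroup property, Fatou's lemma, and (a),
\[
\liminf_{\eps\downarrow0}\frac{h(z)-h(z+\eps)}\eps
=\liminf_{\eps\downarrow0}\,\E\,\frac{(H-Q_\eps H)(t+\tau_z)}\eps\ge k'h(z).
\]
The continuous function $e^{k'z}h(z)$ thus has non-positive upper right derivative, so it is non-increasing. Hence, $Q_zH\le e^{-k'z}H$. If $k'>0$, then taking $t=0$ shows that $|B_1|\sqrt S$ has an exponential tail and that
\begin{equation}\label{eq:mean}
\E S=\int_0^\infty 2z\,\P\big(|B_1|\sqrt S>z\big)\,dz\le\int_0^\infty2ze^{-k'z}\,dz=\frac2{k'^2}.
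\end{equation}
This proves (b) and the inequality in (c).

If $\E S=1$ and $k=\sqrt2$, equality in \eqref{eq:mean} forces $\P(|B_1|\sqrt S>z)=e^{-\sqrt2z}$ for all $z$. Then $B_1\sqrt S$ has a Laplace distribution, and its characteristic function is $\E e^{-v^2S/2}=1/(1+v^2/2)$. So, $S$ is exponential. Conversely, for exponential $S$, we have $k_t=\sqrt{2/\pi}\;\Gamma(1/2)=\sqrt2$ for all $t$.
\end{proof}

When $\E S=1$, we write $\tpsi_{H,\rho}$ for the value function of the renewal schedule with gaps distributed as $S/\rho$. The index of that gap distribution is $k(H)\sqrt\rho$.

\subsection{Lower bound}

We begin with an inequality for a single gap.

\begin{lemma}\label{lem:onegap}
Suppose the distribution of $T_1$ has index $k$, and let $\alpha>0$ satisfy $q:=k/\sigma-\alpha/2>0$. Let $dZ_t=\mu_t\,dt+\sigma_t\,dB_t$ and $Z_0=x\ge0$, with bounded predictable coefficients such that $0\le\sigma_t\le\sigma$ and $\mu_t\le\alpha\sigma_t^2/2$. Then $\E g(Z_{T_1})\ge g(x)$, where
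\[
g(z)=\frac q{q+\alpha}\,e^{-\alpha z}\,\one_{\{z\ge0\}}+\one_{\{z<0\}}.
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$ and put $\zeta_0=0$. Let $\xi_i$ be the first time after $\zeta_{i-1}$ at which $Z=-\eps$, and let $\zeta_i$ be the first time after $\xi_i$ at which $Z=0$. We claim that
\begin{equation}\label{eq:escape}
\P(\zeta_i\le T_1\mid\mF_{\xi_i})\le e^{-q\eps}\qquad\text{on }\{\xi_i<T_1\}.
\end{equation}
By (M), we may suppose that $Z$ is independent of $T_1$. The Dambis-Dubins-Schwarz theorem gives
\[
Z_{\xi_i+t}-Z_{\xi_i}\le\widehat B_{A_t}+\alpha A_t/2,\qquad A_t\le\sigma^2t,
\]
for a Brownian motion $\widehat B$ independent of $\mF_{\xi_i}$. So, $\zeta_i-\xi_i\le s$ requires that $\widehat B_v+\alpha v/2$ reach $\eps$ by time $\sigma^2s$. By Girsanov's theorem, that event has probability
\[
\E\big[e^{\alpha\eps/2-\alpha^2\tau_\eps/8};\ \tau_\eps\le\sigma^2s\big]\le e^{\alpha\eps/2}\,\P(\tau_{\eps/\sigma}<s).
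\]
Integrating over the conditional distribution of $s=T_1-\xi_i$ and applying Lemma \ref{lem:k}(b) gives \eqref{eq:escape}.

Let $C_\eps=(1-e^{-q\eps})/(e^{\alpha\eps}-e^{-q\eps})$, so that
\begin{equation}\label{eq:Ceps}
C_\eps e^{\alpha\eps}=1-(1-C_\eps)e^{-q\eps}\le1,
\end{equation}
and let $g_\eps$ be $g$ with $C_\eps$ in place of $q/(q+\alpha)$. For a stopping time $\omega$, put $V(\omega)=C_\eps e^{-\alpha Z_\omega}$ on $\{\omega<T_1\}$ and $V(\omega)=g_\eps(Z_{T_1})$ otherwise.

The sequence $V(\zeta_0),V(\xi_1),V(\zeta_1),\dots$ takes values in $[0,1]$, and it is a submartingale. Indeed, on $[\zeta_{i-1},\xi_i\wedge T_1]$, the process $e^{-\alpha Z}$ is a bounded submartingale, and $g_\eps(z)\ge C_\eps e^{-\alpha z}$ for $z\ge-\eps$. This handles the step from $\zeta_{i-1}$ to $\xi_i$. On $\{\xi_i<T_1\}$, the variable $V(\zeta_i)$ equals $C_\eps$ if $\zeta_i\le T_1$ and equals $1$ otherwise. So, \eqref{eq:escape} and \eqref{eq:Ceps} handle the step from $\xi_i$ to $\zeta_i$.

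Because $Z$ is continuous, the sequence eventually equals $g_\eps(Z_{T_1})$. Hence, $\E g_\eps(Z_{T_1})\ge g_\eps(x)$, and we let $\eps\downarrow0$.
\end{proof}

\begin{prop}\label{prop:lower}
If $\E S=1$ and $k=k(H)>0$, then for $x\ge0$,
\[
\limsup_{\rho\to\infty}\sqrt\rho\,\big(1-e^{\gam x}\tpsi_{H,\rho}(x)\big)\le\gam\sigma/k .
\]
\end{prop}

\begin{proof}
Let $\rho$ be large. We first choose $\alpha>0$ and $b>0$, with $b\ge\beta$, such that
\begin{equation}\label{eq:alpha}
\mu(R)+\frac b\alpha\le\frac\alpha2\,\sigma^2(R)\qquad\text{for all }R .
\end{equation}
If $\beta>0$, take $(\alpha,b)=(\gam,\beta)$. If $\beta=0$, note that the Cauchy-Schwarz inequality gives
\[
\mu(R)\le-\kap+(\theta\sqrt\la+\eta\sigma)\,\sigma(R)\le-\kap/2+C\sigma^2(R)
\]
for some constant $C$. Averaging this bound and \eqref{eq:gam}, with weights $1/\rho$ and $1-1/\rho$, gives \eqref{eq:alpha} with $\alpha=\gam+2C/\rho$ and $b=\alpha\kap/(2\rho)$.

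Fix a strategy. By \eqref{eq:alpha}, Lemma \ref{lem:onegap} applies to $Z_t=X_t+bt/\alpha$, with $q=k\sqrt\rho/\sigma-\alpha/2$. Let $s=\rho^{-3/4}$, and put $f=e^{-bs}g$ on $[0,\infty)$ and $f=1$ on $(-\infty,0)$. On $\{T_1\le s\}$,
\[
e^{-bT_1}f(X_{T_1})\ge e^{-bs}g(Z_{T_1}).
\]
Indeed, the two sides are equal if $X_{T_1}\ge0$, and otherwise the left side is at least $e^{-bs}$. Therefore,
\[
\E\big[e^{-bT_1}f(X_{T_1})\big]\ge f(x)-H(\rho s).
\]
Apply this inequality conditionally at each $T_j<K$ to obtain
\[
\E\big[e^{-b(T_n\wedge K)}f(X_{T_n\wedge K})\big]\ge f(x)-H(\rho s)\sum_{j<n}\E e^{-bT_j}.
\]
Letting $n\to\infty$ and using $b\ge\beta$, we get
\[
\tpsi_{H,\rho}(x)\ge e^{-bs}\,\frac q{q+\alpha}\,e^{-\alpha x}-\frac{H(\rho^{1/4})}{1-\E e^{-bS/\rho}} .
\]
The first term equals $e^{-\gam x}\big(1-\gam\sigma/(k\sqrt\rho)+O(\rho^{-3/4})\big)$. In the second term, the denominator is at least a constant times $\rho^{-2}$, and the numerator decays faster than any power of $\rho$ by Lemma \ref{lem:k}(b).
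\end{proof}

\subsection{Upper bound}

In this subsection, the schedule is arbitrary. Fix $z>0$ and $0<r<1$. Call a time $t\in[T_n,T_{n+1})$ {\it favorable} if
\[
Q_zH_n(a_t)\ge rH_n(a_t).
\]
By (M), this means that, with conditional probability at least $r$, the process $B$ rises by $z$ before the next inspection. Let $W_\xi$ be the time from $\xi$ to the first favorable time in $[\xi,\infty)$. Both sides of the inequality are adapted and right-continuous, so $\xi+W_\xi$ is a stopping time, and it is favorable when finite.

The next lemma is a local form of \eqref{eq:mean}. It says that the regulator can postpone favorable times only by spending inspections.

\begin{lemma}\label{lem:wait}
For every finite stopping time $\xi$,
\[
\E[W_\xi\wedge D_\xi\mid\mF_\xi]\le d:=z^2\,\frac{1+r}{(1-r)^2}.
\]
\end{lemma}

\begin{proof}
Condition on $\mF_\xi$. Let $S$ be the current gap, $H$ its survival function, and $a=a_\xi$. Let $a^*\le\infty$ be the first point of $[a,\infty)$ at which $Q_zH\ge rH$. Then $W_\xi\wedge D_\xi=(S\wedge a^*)-a$, and we may assume $a^*>a$.

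The survival function of $S\wedge a^*$ is $\widehat H=H\one_{[0,a^*)}$. On $[a,a^*)$, we have $Q_z\widehat H\le Q_zH\le r\widehat H$. On $[a^*,\infty)$, both $Q_z\widehat H$ and $\widehat H$ vanish. By iteration, $Q_{jz}\widehat H(a)\le r^jH(a)$ for all $j\ge0$. As in \eqref{eq:mean},
\[
\E\big[(S\wedge a^*)-a\,\big|\,S>a\big]=\int_0^\infty2v\,\frac{Q_v\widehat H(a)}{H(a)}\,dv\le\sum_{j\ge0}(2j+1)z^2r^j=d.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:upper}
Let $w>0$ and $0\le\eps<1$. Suppose $\P(W_\xi>w\mid\mF_\xi)\le\eps$ for every strategy and every finite stopping time $\xi$, and put $r'=(1-\eps)r$. If $\kap w<x\wedge\sigma z$, then
\begin{equation}\label{eq:upper}
e^{\gam x}\tpsi(x)\le e^{\gam\kap w}\,\frac{1-r'}{1-r'e^{-\gam(\sigma z-\kap w)}} .
\end{equation}
\end{prop}

\begin{proof}
The insurer repeats the following cycle until it records a failure, after which it acts arbitrarily.
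\begin{enumerate}
\item Use $\tilde R$ until the surplus falls to $\kap w$.
\item Reinsure fully until the first favorable time. If none comes within time $w$, record a failure.
\item Retain everything until the surplus reaches $\sigma z$. If an inspection comes first, record a failure.
\end{enumerate}
The surplus is non-negative during steps 1 and 2, so ruin cannot precede a failure. Step 3 starts from a non-negative surplus and has positive drift. It therefore succeeds whenever $B$ rises by $z$ before the next inspection. Hence, steps 2 and 3 both succeed with conditional probability at least $r'$.

Let $\xi_j$ be the time at which step 2 begins for the $j$th time. Let $v\le1$ be the least constant such that
\[
\E\big[e^{-\beta(K-\xi_j)}\one_{\{K<\infty\}}\,\big|\,\mF_{\xi_j}\big]\le v\qquad\text{a.s.\ on }\{\xi_j<\infty\},\text{ for all }j .
\]
After a success, the surplus must fall by $\sigma z-\kap w$ under $\tilde R$ before step 2 begins again. So,
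\[
v\le1-r'+r'e^{-\gam(\sigma z-\kap w)}v .
\]
Together with $\tpsi(x)\le e^{-\gam(x-\kap w)}v$, this gives \eqref{eq:upper}.
\end{proof}

We apply this proposition with $r$ and $z_1$ fixed, $z=z_1/\sqrt\rho$, $w=o(\rho^{-1/2})$, and $\eps\to0$. The right side of \eqref{eq:upper} then equals
\begin{equation}\label{eq:expand}
1-\frac{\gam\sigma}{\sqrt\rho}\cdot\frac{z_1r}{1-r}+o(\rho^{-1/2}).
\end{equation}

\subsection{Asymptotic optimality of Poisson inspection}

\begin{thm}\label{thm:renewal}
Let $H$ be the survival function of any distribution on $(0,\infty)$ with mean $1$. For $\beta\ge0$ and $x>0$,
\[
\lim_{\rho\to\infty}\sqrt\rho\,\big(1-e^{\gam x}\tpsi_{H,\rho}(x)\big)=\frac{\gam\sigma}{k(H)}\in(0,\infty].
\]
The limit is at least $\gam\sigma/\sqrt2$, with equality if and only if $H(t)=e^{-t}$.
\end{thm}

\begin{proof}
Fix $z_1>0$ and $t$ with $H(t)>0$. Take $r=Q_{z_1}H(t)/H(t)\in(0,1)$ and $z=z_1/\sqrt\rho$. By scaling, every time of age $t/\rho$ is favorable, and each new gap contains such a time with probability $H(t)$. Applying Lemma \ref{lem:wait} at $\xi$ and at each later inspection gives
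\[
\E[W_\xi\mid\mF_\xi]\le d\,\big(1+1/H(t)\big)=O(1/\rho).
\]
By Markov's inequality, Proposition \ref{prop:upper} applies with $w=\rho^{-3/4}$ and $\eps=O(\rho^{-1/4})$. By \eqref{eq:expand}, the lower limit of $\sqrt\rho\,(1-e^{\gam x}\tpsi_{H,\rho}(x))$ is at least $\gam\sigma z_1r/(1-r)$. As $z_1\downarrow0$, this bound tends to $\gam\sigma/k_t$, by Lemma \ref{lem:k}(a). Taking the supremum over $t$ gives $\gam\sigma/k$. Proposition \ref{prop:lower} gives the matching upper limit when $k>0$, and Lemma \ref{lem:k}(c) gives the last statement.
\end{proof}

The main result of this section extends the comparison to all schedules.

\begin{thm}\label{thm:minimax}
Let $\beta\ge0$, $x>0$, and $0\le m_\rho=o(\sqrt\rho)$. As $\rho\to\infty$,
\[
\sup\tpsi(x)=e^{-\gam x}\Big(1-\frac{\gam\sigma}{\sqrt{2\rho}}+o(\rho^{-1/2})\Big),
\]
where the supremum is over all schedules with budget $(\rho,m_\rho)$. Poisson inspection at rate $\rho$ attains this expansion.
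\end{thm}

\begin{proof}
Theorem \ref{thm:renewal} proves the statement about Poisson inspection. For the upper bound, fix $r\in(0,1)$, and take $z=z_1/\sqrt\rho$ with $z_1=(1-r)\sqrt{r/(1+r)}$, so that $d=r/\rho$.

Consider any schedule with budget $(\rho,m_\rho)$. The variable $W_\xi\wedge s$ is at most the sum of $W_\omega\wedge D_\omega$ over $\omega=\xi$ and the inspection times $\omega\in(\xi,\xi+s]$. By Lemma \ref{lem:wait} and the budget,
\[
\E[W_\xi\wedge s\mid\mF_\xi]\le d\,(1+\rho s+m_\rho)\le rs+\frac{1+m_\rho}\rho .
\]
Choose $s=2(1+m_\rho)/((1-r)\rho)$, which is $o(\rho^{-1/2})$. Then $\P(W_\xi>s\mid\mF_\xi)\le(1+r)/2$. Repeating this at $\xi+s,\xi+2s,\dots$ gives
\[
\P(W_\xi>js\mid\mF_\xi)\le\Big(\frac{1+r}2\Big)^j .
\]
Let $j$ tend to infinity with $\rho$ so slowly that $w=js=o(\rho^{-1/2})$. None of these choices depends on the schedule. Hence, \eqref{eq:upper} and \eqref{eq:expand} give
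\[
\liminf_{\rho\to\infty}\sqrt\rho\,\big(1-e^{\gam x}\sup\tpsi(x)\big)\ge\gam\sigma\,r\sqrt{\frac r{1+r}},
\]
and we let $r\uparrow1$.
\end{proof}

Theorem \ref{thm:renewal} also measures the cost of being predictable.

\begin{cor}
Let $x>0$. For all large $\rho$, the renewal schedule $H$ at rate $\nu\rho$ gives a larger value of $\tpsi(x)$ than Poisson inspection at rate $\rho$ if $\nu>2/k(H)^2$, and a smaller value if $\nu<2/k(H)^2$. The threshold $2/k(H)^2$ equals $\pi$ for constant gaps, $2$ for {\rm Erlang(2)} gaps, and $\pi/2$ for gaps uniform on $[0,2]$.
\end{cor}

\begin{proof}
The comparison follows from Theorem \ref{thm:renewal}. In each example, the residual gap decreases stochastically with age, so $k=k_0$. The three values of $\E(S^{-1/2})$ are $1$, $\sqrt{\pi/2}$, and $\sqrt2$.
\end{proof}

\begin{remark}
For Poisson inspection, Theorem {\rm3.2} of {\rm\cite{LY}} gives $\tpsi(x)=\frac\rho{\rho+\beta}\frac{\tilde\gam_2}{\gam+\tilde\gam_2}e^{-\gam x}$, with $\tilde\gam_2\sim\sqrt{2\rho}/\sigma$. This agrees with Theorem {\rm\ref{thm:renewal}}. For periodic inspection, $1/k=\sqrt{\pi/2}$ is the mean endpoint of the Brownian meander, familiar from Parisian options {\rm\cite{CJY}}. The reason is that the insurer gambles just after each visit and so obtains a whole period in which to recover.
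\end{remark}

\section{Ruin under inspection: classical risk model}\label{sec:CL}

In this section, $\beta=0$, and the schedule is a renewal schedule with survival function $H$. An {\it age} is a number $a\ge0$ with $H(a)>0$. We write $\psi(x,a)$ for the value function when the initial age is $a$, so $\psi(x)=\psi(x,0)$. Let $\psi_0$ be the minimum probability of ordinary ruin. No schedule can do better than continuous monitoring, so $\psi(x,a)\le\psi_0(x)$.

\begin{defin}
The schedule is {\rm exact} if $\psi(x,a)=\psi_0(x)$ for all $x\ge0$ and all ages $a$.
\end{defin}

For $z>0$, the insurer {\it recovers} from $-z$ if its surplus returns from $-z$ to $0$ no later than the next inspection. Let $p(a,z)$ be the supremum, over strategies, of the probability of recovering from $-z$ when the initial age is $a$. The surplus rises at rate at most $c$, and it rises at that rate under full retention until a claim occurs. So, if $S$ denotes a gap,
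\begin{equation}\label{eq:pbounds}
e^{-\la z/c}\,\P(S\ge a+z/c\mid S>a)\le p(a,z)\le\P(S\ge a+z/c\mid S>a).
\end{equation}
We say that $Y$ has {\it full support} if every non-empty open subinterval of $(0,\infty)$ has positive probability. We assume this only where stated.

\subsection{The critical recovery probability}

Put $\vp=1-\psi_0$ on $[0,\infty)$ and $\vp=0$ on $(-\infty,0)$. The next proposition is of a standard type; compare Section 2.3.1 of Schmidli \cite{Sch}. Because we allow all retention functions and all claim distributions, we prove it in Appendix \ref{app}.

\begin{prop}\label{prop:ordinary}
The function $\vp$ is continuously differentiable on $[0,\infty)$, with $\vp(0)\ge1-\la\E Y/c$, $\vp(\infty)=1$, $0<\vp'\le\la/c$, and $\vp'(\infty)=0$. For $x\ge0$,
\begin{equation}\label{eq:HJB}
c\vp'(x)-\la\vp(x)+\la\E J(x,Y)=0,\qquad J(x,y)=\max_{0\le r\le y}\big[\vp(x-r)-\vp'(x)\Pi(y-r)\big],
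\end{equation}
and $J$ is continuous. There is a maximizer $R^*_x(y)$, Borel in $(x,y)$, such that $c(R^*_x)$ is bounded below by a positive constant on each compact set, and the feedback strategy $R^*$ attains $\psi_0$.
\end{prop}

Let $x^*$ be a point at which $\vp'$ is maximal. Define $L>0$ and the {\it critical recovery probability} $\bar p$ by
\begin{equation}\label{eq:L}
\Pi(L)=\frac{\vp(0)}{\vp'(x^*)},\qquad\qquad \bar p(z)=\frac{\Pi((L-z)^+)}{\Pi(L)},\quad z\ge0.
\end{equation}
For $y\ge x^*$, the bracket that defines $J(x^*,y)$ is non-decreasing in $r\in[0,x^*]$, because $\Pi'\ge1$. Hence,
\begin{equation}\label{eq:Jstar}
\max_{0\le r\le x^*}\big[\vp(x^*-r)-\vp'(x^*)\Pi(y-r)\big]=\vp'(x^*)\big(\Pi(L)-\Pi(y-x^*)\big),
\end{equation}
and $J(x^*,y)$ is the positive part of this quantity. Thus, $L$ is the largest shortfall that the insurer finds worth reinsuring at surplus $x^*$.

At $x=0$, we have $R^*_0(y)\in\{0,y\}$ and $J(0,y)=(\vp(0)-\vp'(0)\Pi(y))^+$. Put $c_0=c(R_0^*)>0$, and define $L_0$ by $\Pi(L_0)=\vp(0)/\vp'(0)$. Equation \eqref{eq:HJB} at $0$ can be written in the two forms
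\begin{equation}\label{eq:atzero}
c_0=\la\,\P(R_0^*>0)\,\Pi(L_0),\qquad\qquad c=\la\,\E\,\Pi(Y\wedge L_0).
\end{equation}
The second form determines $L_0$ from the data. Proposition \ref{prop:ordinary} now gives the explicit bounds
\begin{equation}\label{eq:Lbounds}
c/\la-\E Y\le\Pi(L)\le\Pi(L_0).
\end{equation}
Finally, $\Pi$ is a product of two affine functions, so it is log-concave on $(0,\infty)$. It follows that, for each $z\ge0$,
\begin{equation}\label{eq:mono}
\ell\mapsto\Pi((\ell-z)^+)/\Pi(\ell)\quad\text{is non-decreasing on }(0,\infty).
\end{equation}

The next lemma says that the chance to recover from $-z$ with probability $\bar p(z)$ is worthless to the insurer.

\begin{lemma}\label{lem:worthless}
Let $\bar\vp=\vp$ on $[0,\infty)$, and let $\bar\vp(-z)=\vp(0)\bar p(z)$ for $z>0$. For all $x\ge0$ and all $R$,
\[
c(R)\vp'(x)+\la\E\bar\vp(x-R)-\la\vp(x)\le0 .
\]
\end{lemma}

\begin{proof}
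By \eqref{eq:HJB}, it suffices to show that $\bar\vp(x-r)-\vp'(x)\Pi(y-r)\le J(x,y)$ for $x<r\le y$. Put $z=r-x$ and $v=y-x\ge z$, and define $\ell\ge L$ by $\vp'(x)\Pi(\ell)=\vp(0)$. The retentions $x$ and $y$ show that
\[
J(x,y)\ge\vp'(x)\big(\Pi(\ell)-\Pi(v)\big)^+ .
\]
By \eqref{eq:mono}, we have $\vp(0)\bar p(z)\le\vp'(x)\Pi((\ell-z)^+)$. So, it is enough to prove
\[
\Pi((\ell-z)^+)-\Pi(v-z)\le\big(\Pi(\ell)-\Pi(v)\big)^+ .
\]
If $v\ge\ell$, the left side is non-positive. If $v<\ell$, the inequality follows from the convexity of $\Pi$.
\end{proof}

\subsection{Lower bound}

\begin{prop}\label{prop:verif}
Let $0\le\delta<1$. If $p(a,z)\le\delta+(1-\delta)\bar p(z)$ for all ages $a$ and all $z>0$, then $\psi(x,a)\ge(1-\delta)\psi_0(x)$ for all $x\ge0$ and all ages $a$.
\end{prop}

\begin{proof}
Put $u=\delta+(1-\delta)\vp$ on $[0,\infty)$ and $u(-z)=u(0)\big(\delta+(1-\delta)\bar p(z)\big)$ for $z>0$. Then
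\[
\delta+(1-\delta)\bar\vp(-z)-u(-z)=\delta(1-\delta)(1-\vp(0))(1-\bar p(z))\ge0,
\]
so Lemma \ref{lem:worthless} gives
\begin{equation}\label{eq:super}
c(R)u'(x)+\la\E u(x-R)-\la u(x)\le0\qquad\text{for }x\ge0\text{ and all }R .
\end{equation}

The net premium may be negative, so the surplus might cross zero infinitely often. To handle this, fix $\eps>0$, and let $u_\eps$ equal $u(0)$ on $(-\eps,0)$ and $u$ elsewhere. Then $0\le u_\eps-u\le e_\eps:=1-\bar p(\eps)$.

Fix a strategy and put $\zeta_0=0$. Let $\xi_i$ be the first time after $\zeta_{i-1}$ at which $X\le-\eps$, and let $\zeta_i$ be the first time after $\xi_i$ at which $X=0$. Each return takes time at least $\eps/c$. Let $G_i$ be the event that no inspection falls in $\bigcup_{j\le i}(\xi_j,\zeta_j)$, with $G_0$ the sure event, and define
\[
V_t=\begin{cases}u_\eps(X_t)\,\one_{G_{i-1}},&\zeta_{i-1}\le t<\xi_i,\\[0.5ex]
u(0)\,\P(G_i\mid\mF_t),&\xi_i\le t<\zeta_i .\end{cases}
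\]
We claim that $V_t-\la e_\eps t$ is a supermartingale.

On $[\zeta_{i-1},\xi_i]$, apply the chain rule to $u_\eps(X)$ between claims, and compensate the jumps. When $X_t\ge0$, the drift is at most $\la e_\eps$ by \eqref{eq:super}. The kink at zero is harmless because $c(R_t)=0$ for almost every $t$ with $X_t=0$. When $-\eps<X_t<0$, the drift is non-positive. If $X$ reaches $-\eps$ continuously, $u_\eps(X)$ jumps down.

At $\xi_i$, property (M) and the hypothesis give $V_{\xi_i}\le u_\eps(X_{\xi_i})\one_{G_{i-1}}$. From $\xi_i$ to $\zeta_i$, the process $V$ is a martingale, and the two lines of its definition agree at $\zeta_i$. This proves the claim.

Let $\omega_M$ be the hitting time of $M>x$. Optional stopping gives
\[
u(M)\,\P(\omega_M\le t,\ \omega_M<K)\le u(x)+\la e_\eps t .
\]
Letting $\eps\downarrow0$ and then $t\to\infty$, we obtain $\P(\omega_M<K)\le u(x)/u(M)$.

On $\{\omega_M=\infty\}$, the surplus is unbounded below, by Lemma \ref{lem:exit}. The first times at which $X\le-j$, for integers $j\ge L$, are then finite and tend to infinity. At each of them, the conditional probability of $\{K=\infty\}$ is at most $\delta<1$. By L\'evy's zero-one law, $K<\infty$ a.s.\ on $\{\omega_M=\infty\}$. Hence, $\P(K=\infty)\le u(x)/u(M)$. Letting $M\to\infty$ gives $\P(K<\infty)\ge1-u(x)=(1-\delta)\psi_0(x)$.
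\end{proof}

\subsection{Upper bound}

We next measure what the insurer gains by deliberately leaving a deficit $z$ on some claims.

\begin{lemma}\label{lem:deviate}
Let $I=[x_1,x_2]\subset[0,\infty)$ and $z>0$, and let $A\subset[x_2+z,\infty)$ be an interval. Let $R^\circ_x(y)=x+z$ for $y\in A$ and $R^\circ_x(y)=R^*_x(y)$ otherwise. Assume the following.
\begin{itemize}
\item[$(1)$] $\inf_{x\in I}c(R^\circ_x)>0$.
\item[$(2)$] One fixed strategy recovers from $-z$ with probability at least $p'$ from every age in an interval $\mA$.
\item[$(3)$] $\Delta(x,y):=\vp(0)p'-\vp'(x)\Pi(y-x-z)-J(x,y)\ge\Delta_0>0$ on $I\times A$.
\end{itemize}
If $t_1>0$ and $x_1\le x\le x_2-ct_1$, then for every initial age $a$,
\[
\psi_0(x)-\psi(x,a)\ge\la e^{-\la t_1}\,\P(Y\in A)\,\Delta_0\;\E\int_0^{t_1}\one_{\{a_t\in\mA\}}\,dt .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the earlier of $t_1$ and the time of the first claim. Up to $\omega$, use $R^\circ$ when the age lies in $\mA$, and use $R^*$ otherwise. Before $\omega$, the surplus stays in $I$. If a claim in $A$ occurs while $R^\circ$ is in force, use the strategy in (2) and, after recovery, $R^*$. In all other cases, use $R^*$ after $\omega$.

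Put $V=\vp(0)p'$ in the first case and $V=\vp(X_\omega)$ in the others. The probability of survival is at least $\E V$. By the compensation formula and \eqref{eq:HJB},
\[
\E V-\vp(x)=\la\,\E\int_0^\omega\one_{\{a_t\in\mA\}}\int_A\Delta(X_t,y)\,\P(Y\in dy)\,dt .
\]
The bound follows because the ages are independent of the claims.
\end{proof}

\begin{lemma}\label{lem:window}
If no inspection can occur at ages in $(a,a+z/c_0)$, then the fixed treaty $R^*_0$ recovers from $-z$ at age $a$ with probability at least $1-z/\Pi(L)$.
\end{lemma}

\begin{proof}
It suffices that no claim be retained during a time $z/c_0$. By \eqref{eq:atzero} and \eqref{eq:Lbounds}, this has probability $e^{-z/\Pi(L_0)}\ge1-z/\Pi(L)$.
\end{proof}

\begin{lemma}\label{lem:reach}
Suppose $Y$ has full support. Under $R^*$, for all $x\ge0$ and $\eps>0$, the surplus started at $x$ visits $[x^*,x^*+\eps]$ before ordinary ruin with positive probability.
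\end{lemma}

\begin{proof}
For $x\le x^*+\eps$, it suffices that no claim occur for long enough. Otherwise, consider $x'\in[x^*+\eps,x+1]$ and $y\in[\eps/2,\eps]$. The bracket that defines $J(x',y)$ has derivative $\vp'(x')(\Pi'(y)-1)>0$ at $r=0$. By compactness, there is $r_1>0$ such that $r_1\le R^*_{x'}(y)\le\eps$ for all these $x'$ and $y$. If $\lceil(x+1)/r_1\rceil$ such claims, and no others, occur by time $1/c$, then the surplus enters $[x^*,x^*+\eps]$ before ruin.
\end{proof}

\subsection{Exact schedules}

We can now prove the main result of this section.

\begin{thm}\label{thm:exact}
In the classical model with $\beta=0$, a renewal schedule is exact if
\begin{equation}\label{eq:criterion}
p(a,z)\le\frac{\Pi((L-z)^+)}{\Pi(L)}\qquad\text{for all ages $a$ and all }z>0 .
\end{equation}
If $Y$ has full support, this condition is also necessary.
\end{thm}

\begin{proof}
Sufficiency is Proposition \ref{prop:verif} with $\delta=0$.

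For necessity, suppose some strategy recovers from $-z_0$ at age $a$ with probability $p'>\bar p(z_0)$. By (M), we may take it to depend on the claims alone. If $\zeta$ is the time it needs to gain $z_0$, then $p'=\P(S\ge a+\zeta)/H(a)$, with $S$ independent of $\zeta$.

Choose $z\in(0,z_0)$ with $\bar p(z)<p'$. The same strategy gains $z$ by time $\zeta-(z_0-z)/c$. So, from any age $a'$ in $\mA=[a,a+(z_0-z)/c]$, it recovers from $-z$ with probability at least $\P(S\ge a+\zeta)/H(a')\ge p'$. This is condition (2) of Lemma \ref{lem:deviate}.

Put $y^*=x^*+\max(L,z)$. By \eqref{eq:Jstar}, $J(x^*,y^*)=0$, and therefore
\[
\Delta(x^*,y^*)=\vp(0)\big(p'-\bar p(z)\big)>0 .
\]
Take $I=[x^*,x^*+\eps]$ and $A=[y^*+\eps,y^*+2\eps]$. For small $\eps$, condition (3) holds by continuity. Condition (1) also holds, because
\[
c(R^\circ_x)\ge c(R^*_x)-\la\,\Pi(y^*+2\eps)\,\P(Y\in A),
\]
and $\P(Y\in A)\to0$ as $\eps\downarrow0$. Full support gives $\P(Y\in A)>0$. Lemma \ref{lem:deviate}, with $t_1=\eps/c$, now yields $\psi(x^*,a)<\psi_0(x^*)$.
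\end{proof}

\begin{cor}\label{cor:examples}
\begin{itemize}
\item[$(a)$] For $0<\ell\le L$, the schedule with $H(t)=\Pi((\ell-ct)^+)/\Pi(\ell)$ is exact. Hence, for every $\rho\ge3c/L$, there is an exact schedule with mean gap $1/\rho$.
\item[$(b)$] Let $S'$ be exponential with rate at least $(2c/L)\ln4$. The schedule with gaps distributed as $\min\big(S',L/(2c)\big)$ is exact.
\item[$(c)$] Suppose $Y$ has full support. For every exact schedule, $H(L/c)=0$, and $H$ is strictly decreasing as long as it is positive. In particular, neither Poisson nor periodic inspection is exact at any rate, and the infimum of the rates $1/\E S$ of exact schedules lies in $[c/L,\,3c/L]$.
\end{itemize}
\end{cor}

\begin{proof}
(a) By \eqref{eq:pbounds} and \eqref{eq:mono},
\[
p(a,z)\le\frac{\Pi((\ell-ca-z)^+)}{\Pi(\ell-ca)}\le\bar p(z).
\]
The mean gap is continuous in $\ell$ and tends to $0$ with $\ell$. It is at least $\ell/(3c)$ because $\Pi(v)/\Pi(\ell)\ge(v/\ell)^2$ for $v\le\ell$.

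(b) By \eqref{eq:pbounds}, $p(a,z)\le4^{-2z/L}\one_{\{z\le L/2\}}$. This is at most $\bar p(z)$ because $\ln\bar p$ is concave on $[0,L/2]$, with $\bar p(0)=1$ and $\bar p(L/2)\ge1/4$.

(c) Condition \eqref{eq:criterion} gives $p(0,L)=0$, so $H(L/c)=0$ by \eqref{eq:pbounds}. Next, suppose $H(a+s)=H(a)>0$ for some $s>0$. Lemma \ref{lem:window} gives $p(a,z)\ge1-z/\Pi(L)$ for small $z$. But $\bar p(z)=1-z\,\Pi'(L)/\Pi(L)+o(z)$ and $\Pi'(L)>1$, so \eqref{eq:criterion} fails.
\end{proof}

\begin{remark}
By \eqref{eq:Lbounds}, the regulator does not need to know $\vp$. For example, if $\eta=0$, then gaps uniform on
\[
\Big[0,\ \frac{c-\la\E Y}{(1+\theta)\la c}\Big]
\]
are exact for every claim distribution that satisfies our standing assumptions. These gaps are shorter than the mean time between claims. The diffusion approximation presumes many claims per gap, so Sections {\rm\ref{sec:diff}} and {\rm\ref{sec:CL}} describe different regimes.
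\end{remark}

Finally, we compare the two standard schedules. Write $\psi^{\rm Poi}_\rho$ and $\psi^{\rm per}_\rho$ for their value functions at rate $\rho$. The first is the minimum probability of exponential Parisian ruin.

\begin{thm}\label{thm:rates}
Let $\beta=0$ and $x\ge0$. If $\rho\ge c\eta/(1+\theta)$, then
\begin{equation}\label{eq:exp}
\big(1-e^{-\rho L/c}\big)\psi_0(x)\le\psi^{\rm Poi}_\rho(x)\le\psi_0(x).
\end{equation}
If $Y$ has full support, then
\begin{equation}\label{eq:exprate}
\lim_{\rho\to\infty}\frac1\rho\ln\big(\psi_0(x)-\psi^{\rm Poi}_\rho(x)\big)=-\frac Lc,
\end{equation}
whereas, for some $C_x>0$ and all large $\rho$,
\begin{equation}\label{eq:perrate}
\frac{C_x}\rho\le\psi_0(x)-\psi^{\rm per}_\rho(x)\le\frac\la\rho .
\end{equation}
\end{thm}

\begin{proof}
{\it Proof of \eqref{eq:exp}.} Put $s=\rho/c$ and $\delta=e^{-sL}$. By \eqref{eq:pbounds} and Proposition \ref{prop:verif}, it suffices to show that $e^{-sz}\le\delta+(1-\delta)\bar p(z)$. This is clear for $z\ge L$. For $v=L-z\in(0,L)$, it is equivalent to
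\[
\frac{e^{sv}-1}{\Pi(v)}\le\frac{e^{sL}-1}{\Pi(L)} .
\]
The logarithmic derivative of $(e^{sv}-1)/v=2e^{sv/2}\sinh(sv/2)/v$ is at least $s/2$. That of $\Pi(v)/v$ is at most $\eta/(2(1+\theta))\le s/2$. So, the left side is non-decreasing in $v$.

\medskip
{\it Proof of \eqref{eq:exprate}.} In view of \eqref{eq:exp}, we only need a lower bound on the difference. Fix $\eps>0$. The quantity in \eqref{eq:Jstar} is negative for $y\in A=[x^*+L+\eps,\,x^*+L+2\eps]$. By continuity, $R^*_{x'}(y)=y$ for all $y\in A$ and all $x'\ge x^*$ close enough to $x^*$. By Lemma \ref{lem:reach}, ordinary ruin under $R^*$ therefore occurs with a deficit of at most $L+2\eps$ with some probability $p_\eps>0$, which does not depend on $\rho$.

On that event, let the insurer retain everything until the surplus returns to zero, and then resume $R^*$. By \eqref{eq:pbounds},
\[
\psi_0(x)-\psi^{\rm Poi}_\rho(x)\ge p_\eps\,\vp(0)\,e^{-(\la+\rho)(L+2\eps)/c}.
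\]
Because $\eps$ is arbitrary, \eqref{eq:exprate} follows.

\medskip
{\it Proof of \eqref{eq:perrate}.} A deficit larger than $c/\rho$ is certain to be detected. So,
\[
\psi^{\rm per}_\rho(x)\ge\psi_0(x+c/\rho)\ge\psi_0(x)-\la/\rho .
\]

For the other bound, recall that $\Pi'(L/4)>1$. Choose $\eps\in(0,L/6]$ and $b>0$ such that
\begin{equation}\label{eq:slack}
\vp'(x')\,\Pi'(L/4)\ge\vp'(x^*)+b\qquad\text{for }x'\in I=[x^*,x^*+\eps].
\end{equation}
Let $A=[x^*+L/2,\,x^*+2L/3]$, so that $y-x'\in[L/3,2L/3]$ on $I\times A$. By \eqref{eq:slack}, the bracket that defines $J(x',y)$ is strictly increasing on $[0,x']$. It is positive at $r=x'$ because $y-x'<L$. Hence, on $I\times A$,
\[
R^*_{x'}(y)=x',\qquad J(x',y)=\vp(0)-\vp'(x')\Pi(y-x').
\]

Take $z=c_0/(2\rho)$, with $\rho$ so large that $z\le L/12$. We check the conditions of Lemma \ref{lem:deviate}. Condition (1) holds because $R^\circ\ge R^*$. By Lemma \ref{lem:window}, condition (2) holds with $\mA=[0,1/(2\rho)]$ and $p'=1-z/\Pi(L)$. Condition (3) holds because
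\[
\Delta(x',y)=-z\vp'(x^*)+\vp'(x')\big(\Pi(y-x')-\Pi(y-x'-z)\big)\ge bz .
\]

Let $t_1=\eps/(2c)$. From any initial age, the age spends time at least $(t_1-1/\rho)/2$ in $\mA$ before $t_1$. So, for large $\rho$, the strategy of Lemma \ref{lem:deviate} improves on $R^*$ by at least a constant times $1/\rho$, uniformly over initial ages and over initial surpluses in $[x^*,x^*+\eps/2]$. Starting from $x$, follow $R^*$ until the surplus visits that interval, and then switch. Lemma \ref{lem:reach} completes the proof.
\end{proof}

\appendix

\section{Ordinary ruin in the classical risk model}\label{app}

\begin{lemma}\label{lem:exit}
There are $r_0,p_0>0$ such that $c(R)\ge-\kap/2$ implies $\P(R>r_0)\ge p_0$. Under every strategy, the surplus a.s.\ leaves every bounded interval.
\end{lemma}

\begin{proof}
By convexity,
\[
c(R)+\kap=\la\E\big[\Pi(Y)-\Pi(Y-R)\big]\le\la r_0\,\E\,\Pi'(Y)+\la\E\big[Y\Pi'(Y);\,R>r_0\big].
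\]
Choose $r_0$ so that the first term on the right is at most $\kap/4$. If $c(R)\ge-\kap/2$, the second term is then at least $\kap/4$. The existence of $p_0$ follows because $Y\Pi'(Y)$ is integrable.

Next, let $h(x)=\exp\big(-\alpha\max(x,-M-r_0)\big)$. For $|x|\le M$ and every $R$,
\[
c(R)h'(x)+\la\E h(x-R)-\la h(x)\ge h(x)\min\big\{\alpha\kap/2,\ \la p_0(e^{\alpha r_0}-1)-\alpha c\big\}.
\]
For large $\alpha$, the right side is at least $e^{-\alpha M}$. Because $h$ is bounded, Dynkin's formula shows that the exit time from $[-M,M]$ has finite mean.
\end{proof}

\begin{proof}[Proof of Proposition {\rm\ref{prop:ordinary}}]
{\it Step 1: construction.} For a continuous function $f$ on $[0,\infty)$, extended by zero, and for $0<\eps\le c$, put
\[
n_x(R)=\la\big(f(x)-\E f(x-R)\big)^+,\qquad \Gamma_\eps f(x)=\inf_{c(R)\ge\eps}\frac{n_x(R)}{c(R)} .
\]
Define $\Gamma f$ in the same way, with the constraint $c(R)>0$. As infima of right-continuous functions, these are Borel. Also,
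\[
|\Gamma_\eps f(x)-\Gamma_\eps g(x)|\le\frac{2\la}\eps\,\sup_{[0,x]}|f-g| .
\]
By Picard iteration, the equation $f(x)=1+\int_0^x\Gamma_\eps f$ has a unique solution. It is non-decreasing, so the positive part in $n_x$ is redundant. Full retention gives $\Gamma_\eps f\le\la f/c$, and hence $f(x)\le e^{\la x/c}$.

Let $h(x)=f(x)-f(x-r_0)$. By Lemma \ref{lem:exit},
\begin{equation}\label{eq:nlower}
n_x(R)\ge\la p_0h(x)\qquad\text{whenever }c(R)\ge-\kap/2 .
\end{equation}
We have $h\ge1$ on $[0,r_0)$, and \eqref{eq:nlower} gives $h(x)\ge(\la p_0/c)\int_{x-r_0}^{x-r_0/2}h$ for $x\ge r_0$. By induction over intervals of length $r_0/2$, $h$ is bounded below on $[0,M]$ by a positive constant that does not depend on $\eps$.

Consequently, there is $\eps_M\in(0,c]$, independent of $\eps$, such that on $[0,M]$,
\begin{equation}\label{eq:slow}
0<c(R)<\eps_M\quad\Longrightarrow\quad n_x(R)/c(R)>(\la/c)\,e^{\la M/c}.
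\end{equation}
Such retention functions do not affect the infimum. By uniqueness, the solutions for all $\eps\le\eps_M$ agree on $[0,M]$. They define a function $f$ on $[0,\infty)$ with $f(x)=1+\int_0^x\Gamma f$ and $\Gamma f>0$.

\medskip
{\it Step 2: smoothness.} For $P\ge0$, put $\Phi(x,P)=\sup_R[c(R)P-n_x(R)]$. Maximizing separately for each claim size gives
\[
\Phi(x,P)=cP-\la f(x)+\la\,\E\Big(\max_{0\le r\le x\wedge Y}\big[f(x-r)-P\,\Pi(Y-r)\big]\Big)^+ .
\]
Indeed, retentions $r>x$ contribute at most $0$, with equality at $r=y$. To obtain a Borel maximizer, take the smallest maximizer in $[0,x\wedge y]$ if the maximum there is non-negative, and take $r=y$ otherwise. The integrand is continuous and lies in $[0,f(x)]$, so $\Phi$ is continuous.

If $P>\Gamma f(x)$, then $\Phi(x,P)>0$. Suppose $0<P<\Gamma f(x)$. If $c(R)<-\kap/2$, then $c(R)P-n_x(R)\le-\kap P/2$. Otherwise, \eqref{eq:nlower} and $c(R)\le n_x(R)/\Gamma f(x)$ give
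\[
c(R)P-n_x(R)\le-\big(1-P/\Gamma f(x)\big)\la p_0h(x).
\]
So, $\Phi(x,P)<0$. Thus, $\Gamma f(x)$ is the only positive zero of $\Phi(x,\cdot)$, and the sign changes there. It follows that $\Gamma f$ is continuous. Hence, $f$ is continuously differentiable and solves \eqref{eq:HJB}, and the corresponding $J$ is continuous.

The maximizer $R^*_x$ for $P=f'(x)$ satisfies $c(R^*_x)f'(x)=n_x(R^*_x)\ge0$. By \eqref{eq:nlower}, $c(R_x^*)>0$. By \eqref{eq:slow}, $c(R_x^*)\ge\eps_M$ on $[0,M]$. The feedback dynamics are therefore well defined: between claims, they are obtained by inverting $\int dx/c(R^*_x)$.

\medskip
{\it Step 3: verification.} Let $K_0$ be the time of ordinary ruin, and let $\omega_M$ be the hitting time of $M>x$. Under every strategy, including those that depend on the inspections, $f(X_{t\wedge K_0\wedge\omega_M})$ is a bounded non-negative supermartingale. Hence,
\[
\P(\omega_M<K_0)\le f(x)/f(M).
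\]
Under $R^*$, the process is a martingale, and ruin can occur only by a jump. So, equality holds, by Lemma \ref{lem:exit}.

Without reinsurance, the probability of survival from $0$ is $1-\la\E Y/c$. Therefore, $1/f(\infty)\ge1-\la\E Y/c$. By Lemma \ref{lem:exit} and the bound $\omega_M\ge(M-x)/c$, the events $\{\omega_M<K_0\}$ decrease a.s.\ to $\{K_0=\infty\}$. It follows that $\vp=f/f(\infty)$ and that $R^*$ is optimal. Finally,
\[
c\vp'(x)\le\la\big(\vp(x)-\E\vp(x-Y)\big),
\]
and the right side is at most $\la$ and tends to $0$ as $x\to\infty$.
\end{proof}

\end{document}
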